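\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title[Limit laws for empirical likelihood ABC]{Exact contraction rate and limit laws of the empirical likelihood ABC posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The empirical likelihood ABC method of Chaudhuri, Ghosh, Nott and Pham builds a posterior from $m$ simulated summaries at each parameter value. This posterior is known to be consistent, and a Bernstein-von Mises theorem has been conjectured for it. We determine its large sample behaviour. For regular summaries of $n$ observations, it is consistent if and only if $\log m=o(n)$, and it then contracts at the exact rate $(\log m/n)^{1/2}$. We find its limit in total variation for fixed and for growing $m$. The limit is never normal: for growing $m$ its density is proportional to the cone $(1-\|v\|)_+$. Nevertheless the posterior mean is efficient for a wide range of $m$, and dividing the posterior covariance by an explicit universal factor gives asymptotically exact coverage. Limit laws are also obtained for non-normal summaries and in the inconsistent regime.
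\end{abstract}

\maketitle

Bayesian inference requires a likelihood, and a model that is available only as a simulator does not supply one. Approximate Bayesian computation (ABC) gets around this by comparing observed summary statistics with simulated ones. For the older methods of this kind the large sample theory is detailed. The contraction rate and limiting shape of the rejection ABC posterior are known as functions of the tolerance \citep{frazier18,li18a,li18b}. The posterior based on the synthetic likelihood of \citet{wood10} satisfies a Bernstein-von Mises theorem \citep{frazier23}.

Empirical likelihood \citep{owen01} was brought to this area by \citet{mengersen13}, who needed explicit estimating equations. \citet{chaudhuri18} removed that requirement. They re-weight $m$ simulated summaries so that the weighted mean equals the observed summary, and use the geometric mean of the optimal weights as a likelihood. Their main theorem gives sufficient conditions for posterior consistency when $m$ grows with the sample size $n$. They also conjecture that a Bernstein-von Mises theorem holds, and suggest that it could lead to variance corrections.

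Later, \citet{chaudhuri20} and \citet{chaudhuri24} added an entropy factor to the likelihood and again proved consistency. The first of these papers also discusses bounds on $m$, and observes that the log-posterior flattens as $m$ grows. Its explanation rests on \citet{ghosh19}, who expand the empirical likelihood for one scalar constraint with a fixed bias. As far as we know, the exact contraction rate and the limit law have not been found for either version of the method, and the conjecture has remained open.

In this article we settle these questions for the method of \citet{chaudhuri18}. For summaries such as sample averages and quantiles, the results are as follows.
\begin{itemize}
\item The posterior is consistent if and only if $\log m=o(n)$. Its contraction rate is then exactly $(\log m/n)^{1/2}$. For the posterior that is sampled in practice, $m$ need not grow at all.
\item The limit law can be identified in total variation, and for growing $m$ it is a cone. The Bernstein-von Mises theorem fails for every sequence $m(n)$ that gives consistency.
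\item A variance correction is still possible, with a factor that depends only on $m$ and the dimensions.
\end{itemize}
The main tool is a deterministic inequality, valid in every dimension, which compares the empirical likelihood with a tent over the convex hull of the simulations.

Section 1 explains this idea, and Section 2 defines the posteriors. Section 3 describes the summaries we have in mind. The results are stated in Section 4 and illustrated in Section 5. Section 6 contains some discussion, and the proofs are in the Appendix.

\section{A geometric view of the empirical likelihood}

For $s,x_1,\ldots,x_m\in\RR^r$, let
\begin{equation}\label{eq:L}
L(s;x_1,\ldots,x_m)=\max\left\{\Big(\prod_{i=1}^m mw_i\Big)^{1/m}~:~w\in\Delta_{m-1},\ \sum_{i=1}^mw_ix_i=s\right\},
\end{equation}
where $\Delta_{m-1}$ is the probability simplex, and $L=0$ if no $w$ is feasible. Then $0\le L\le1$. The value of $L$ does not change when the same invertible affine map is applied to all its arguments.

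Let $B(x,\rho)$ denote the closed ball. For a compact convex set $K$ with the origin in its interior, define the gauge and the \emph{tent} of $K$ by
\[
\gamma_K(x)=\inf\{\lambda>0:x\in\lambda K\},\qquad T_K(x)=\{1-\gamma_K(x)\}_+ .
\]

Suppose the convex hull of the $x_i$ is much larger than the region that holds most of them. A cheap way to move the weighted mean a fraction $\gamma$ of the way to the boundary is then to put mass $\gamma$ on a few extreme points, and to spread the rest evenly. Almost all weights equal $(1-\gamma)/m$, so $L$ should be close to the tent $1-\gamma$. Lemma \ref{lem:tent} below makes this precise.

That misspecified empirical likelihood puts large weights on extreme points was noted by \citet{schennach07}. It was quantified by \citet{ghosh19}, whose Theorem 3.4 gives, in our language, the slope of the tent near its apex when $r=1$. The posterior spreads over the whole tent, so we need an approximation that is uniform up to the boundary.

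\section{Definition of the ABC empirical likelihood posteriors}

Let $\pi$ be a prior density on $\Theta\subset\RR^d$, and let $g$ be an $r$-dimensional summary. The data $X_o$ are generated at $\theta_o$. For each $\theta$, the replicates $X_1(\theta),\ldots,X_m(\theta)$ are i.i.d.\ draws from the model. Throughout, $m=m(n)\ge r+1$. The replicates are independent of $X_o$ and jointly measurable in $\theta$ and the underlying randomness. Their dependence across different values of $\theta$ is otherwise arbitrary. Put
\[
L_n(\theta)=L\big(g(X_o);g(X_1(\theta)),\ldots,g(X_m(\theta))\big),
\]
which is $m$ times the likelihood of \citet{chaudhuri18}. It gives two posteriors,
\[
\Pi_n(d\theta)\propto L_n(\theta)\pi(\theta)\,d\theta,\qquad
\bar\Pi_n(d\theta)\propto E[L_n(\theta)\mid X_o]\,\pi(\theta)\,d\theta .
\]
If a normalising constant vanishes, we set the posterior equal to the prior.

The existing consistency theorem concerns $\Pi_n$. A Metropolis-Hastings sampler that draws new replicates at each proposal is a pseudo-marginal algorithm \citep{andrieu09}, and its target is $\bar\Pi_n$. We treat both posteriors when $m\to\infty$. For fixed $m$ we treat $\bar\Pi_n$, since $\Pi_n$ then depends on how the replicates are coupled across $\theta$.

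We write
\[
g(X_i(\theta))=b_n\fg(\theta)+\xi_i^{(n)}(\theta),\qquad g(X_o)=b_n\fg(\theta_o)+\xi_o^{(n)},
\]
where $b_n\to\infty$. Rescaling $g$ does not affect $L_n$, and we scale it so that the errors are of order one. They need not be exactly centred. We often drop the superscript, and write $\xi(\theta)$ for a generic error. Finally, let
\[
K_n(\theta)=\conv\{\xi_1(\theta),\ldots,\xi_m(\theta)\},\qquad R=(2\log m)^{1/2}.
\]

\section{Choice of Estimating Equations}\label{sec:choice}

Our theorems are stated in terms of the errors, and do not require independent data. The following class serves as the standard case. It allows any combination of the three types of constraint suggested by \citet{chaudhuri18}: moments, quantiles and up-crossing proportions.

Let a data set consist of $n$ i.i.d.\ real variables $U_j$ with distribution function $F_\theta$ and empirical distribution function $F_n$. Let each coordinate of $g/\sqrt n$ be either an average $n^{-1}\sum_j\phi_k(U_j)$ or a quantile $\inf\{y:F_n(y)\ge\nu_k\}$, with $0<\nu_k<1$. Take $b_n=\sqrt n$, and let $\fg(\theta)$ collect the population values $E_\theta\phi_k$ and $q_k(\theta)$. Let $\psi_\theta(u)$ be the vector with the corresponding coordinates
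\[
\phi_k(u)-E_\theta\phi_k\qquad\text{or}\qquad\frac{\nu_k-\mathbf 1\{u\le q_k(\theta)\}}{f_\theta(q_k(\theta))},
\]
where $f_\theta$ is the density, and let $\Sigma(\theta)$ be its covariance matrix. We call the summary \emph{regular} if the following hold for some $c>0$.
\begin{itemize}
\item[(i)] For each average, $\sup_\theta E_\theta\exp(c|\phi_k-E_\theta\phi_k|)<\infty$.
\item[(ii)] For each quantile, $f_\theta\ge c$ on $[q_k(\theta)-c,q_k(\theta)+c]$ for all $\theta$. The map $(\theta,y)\mapsto f_\theta(q_k(\theta)+y)$ is Lipschitz near $(\theta_o,0)$, and $E_\theta|U_1-q_k(\theta)|$ is bounded near $\theta_o$.
\item[(iii)] $\Sigma(\theta_o)$ is positive definite, and $\|\Sigma(\theta)-\Sigma(\theta_o)\|=O(\|\theta-\theta_o\|)$ as $\theta\to\theta_o$.
\end{itemize}
Averages without exponential moments are considered in Section \ref{sec:heavy}.

\section{Asymptotic Properties}

A posterior is \emph{consistent} if its mass outside each neighbourhood of $\theta_o$ tends to zero in probability. We say that a function of $\theta$ has \emph{limiting density proportional to $f$} if the total variation distance between its posterior law and the law with density $f/\int f$ tends to zero in probability. Here $f$ may depend on the data.

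Our general assumptions are as follows. Bounds involving $n$ need only hold for large $n$.
\begin{itemize}
\item[(B1)] (Identifiability) The point $\theta_o$ is interior to $\Theta$, and $\pi$ is positive and continuous there. The map $\fg$ is differentiable at $\theta_o$, with derivative $D$ of rank $d$. For each $\epsilon>0$, $\inf_{\|\theta-\theta_o\|>\epsilon}\|\fg(\theta)-\fg(\theta_o)\|>0$.
\item[(B2)] (Typical errors) $E\|\xi^{(n)}(\theta)\|$ is bounded, uniformly in $n$ and in $\theta$ near $\theta_o$.
\item[(B3)] (Extreme errors) There are $a_n\ge1$ with $a_n=o(b_n)$, and constants $p>d$, $C_*$ and $x_0$, such that
\[
mP\{\|\xi(\theta)\|\ge a_nx\}\le C_*x^{-p}\qquad(\theta\in\Theta,\ x_0\le x\le b_n/a_n).
\]
\end{itemize}
For asymptotically normal summaries we replace (B3) by (G1) and (G2) below. Assumption (G3) is used only for error rates and posterior moments.
\begin{itemize}
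\item[(G1)] (Normal limit) Whenever $\theta_n\to\theta_o$, $\xi^{(n)}(\theta_n)$ converges in law to $N(0,\Sigma)$, with $\Sigma$ positive definite. For some $C,c>0$, $P\{\|\xi(\theta)\|\ge x\}\le Ce^{-cx^2}$ for all $\theta\in\Theta$ and $0\le x\le b_n$.
\item[(G2)] (Moderate deviations) Put
\[
\Psi_n(\theta,x)=\sup_{\|u\|=1}\left|\log P\{u^T\Sigma^{-1/2}\xi(\theta)>x\}+x^2/2\right|.
\]
For each $\epsilon>0$ there are $\delta,x_0>0$ such that $\Psi_n(\theta,x)\le\epsilon x^2$ whenever $\|\theta-\theta_o\|\le\delta$ and $x_0\le x\le\delta b_n$.
\item[(G3)] (Rates) The prior has a finite second moment. As $\theta\to\theta_o$,
\[
\pi(\theta)=\pi(\theta_o)+O(\|\theta-\theta_o\|),\quad \fg(\theta)=\fg(\theta_o)+D(\theta-\theta_o)+O(\|\theta-\theta_o\|^2).
\]
There are $\beta\in(0,1]$ and $C,\delta,x_0>0$ such that, for $\|\theta-\theta_o\|\le\delta$ and $x_0\le x\le\delta b_n$, we have $\|E\xi(\theta)\|\le Cb_n^{-\beta}$, $E\|\xi(\theta)\|^2\le C$ and
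\[
\Psi_n(\theta,x)\le C\{\log x+x^2\|\theta-\theta_o\|+x^2(x/b_n)^\beta\}.
\]
\end{itemize}
These assumptions and (A1)--(A3) of \citet{chaudhuri18} are not nested. To obtain rates we ask for a derivative and for tail bounds. On the other hand, we only constrain the law of the errors at one $\theta$ at a time, and (G1)--(G3) do not involve $m$.

The first lemma is deterministic.

\begin{lemma}\label{lem:tent}
Let $x_1,\ldots,x_m\in\RR^r$ have mean $\bar x$. Suppose that $K=\conv\{x_i-\bar x:i\le m\}$ contains $B(0,\rho)$ with $\rho>0$, and put
\[
S_\rho=\frac1m\sum_{i=1}^m\min\left\{\frac{\|x_i-\bar x\|}{\rho},\frac{\|x_i-\bar x\|^2}{\rho^2}\right\}.
\]
Then for all $s\in\RR^r$ and $0<\epsilon\le1/e$,
\[
0\le L(s;x_1,\ldots,x_m)-T_K(s-\bar x)\le\epsilon+S_\rho\log(1/\epsilon).
\]
\end{lemma}

The next lemma describes the hull. For exactly normal errors, the convergence in part (a) is classical \citep{goodman88}. Convergence of convex sets is always in the Hausdorff metric.

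\begin{lemma}\label{lem:hull}
Assume (G1) and (G2).
\begin{itemize}
\item[(a)] Let $m\to\infty$ and $R=o(b_n)$. Then $K_n(\theta_n)/R\to\Sigma^{1/2}B(0,1)$ in probability whenever $\theta_n\to\theta_o$. Also, for every $p\ge2$ the bound in (B3) holds with $a_n=R$ and $C_*=O(R^{-2})$.
\item[(b)] If $\liminf R/b_n>0$, there is $c>0$ such that $P\{K_n(\theta)\supset B(0,cb_n)\}\to1$ uniformly over $\|\theta-\theta_o\|\le c$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:reg}
A regular summary satisfies (B2), (G1), (G2) and the conditions on the errors in (G3), with $b_n=\sqrt n$, $\Sigma=\Sigma(\theta_o)$ and any $\beta<1/2$. If it contains no quantiles, one may take $\beta=1$.
\end{lemma}

Our first theorem does not assume asymptotic normality.

\begin{theorem}\label{thm:gen}
Assume (B1) and (B2).
\begin{itemize}
\item[(a)] Let $m$ be fixed, and let (B3) hold with $a_n=1$. Suppose that $\xi^{(n)}(\theta_n)\to\zeta$ in law whenever $\theta_n\to\theta_o$, where $\zeta$ has an everywhere positive density. Put $\kappa(s)=EL(s;\zeta_1,\ldots,\zeta_m)$, with $\zeta_i$ independent copies of $\zeta$. Then, under $\bar\Pi_n$, $t=b_n(\theta-\theta_o)$ has limiting density proportional to $\kappa(\xi_o-Dt)$.
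\item[(b)] Let (B3) hold with $a_n\to\infty$. Suppose that $K_n(\theta_n)/a_n\to K$ in law whenever $\theta_n\to\theta_o$, where $K$ is a random compact convex set with the origin in its interior almost surely. Then, under $\bar\Pi_n$, $t=b_n(\theta-\theta_o)/a_n$ has limiting density proportional to $E\,T_K(-Dt)$. This limit is not normal. If $K$ is non-random, the same limit holds under $\Pi_n$.
\item[(c)] Suppose that for some $c>0$,
\[
\limsup_{n\to\infty}\ \inf_{\|\theta-\theta_o\|\le c}P\{K_n(\theta)\supset B(0,cb_n)\}>0.
\]
Then $\bar\Pi_n$ is inconsistent. If the upper limit equals one, so is $\Pi_n$.
\end{itemize}
\end{theorem}

For asymptotically normal summaries we can treat every sequence $m(n)$. Let $J=D^T\Sigma^{-1}D$, and define
\[
\hat\theta_n=\theta_o+b_n^{-1}J^{-1}D^T\Sigma^{-1}\xi_o,\qquad W_n=\|\Sigma^{-1/2}\{\xi_o-b_nD(\hat\theta_n-\theta_o)\}\|.
\]
Thus $\hat\theta_n$ is the linearisation of the optimally weighted moment estimator, and $b_n(\hat\theta_n-\theta_o)\to N(0,J^{-1})$ in law. The residual $W_n$ is bounded in probability, and vanishes if $r=d$. For independent $N(0,I_r)$ vectors $Z_i$, rotation invariance allows us to define $k_m$ by
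\[
k_m(\|s\|)=EL(s;Z_1,\ldots,Z_m).
\]
Let $\omega_d$ be the volume of the unit ball in $\RR^d$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume (B1), (B2), (G1) and (G2), and let $m=m(n)\ge r+1$ be any sequence.
\begin{itemize}
\item[(a)] $\bar\Pi_n$ is consistent if and only if $\log m=o(b_n^2)$. In that case, for every $M_n\to\infty$,
\[
\bar\Pi_n\left\{M_n^{-1}\le\frac{b_n\|\theta-\theta_o\|}{\sqrt{\log m}}\le M_n\right\}\to1\quad\text{in probability}.
\]
\item[(b)] If $m$ is fixed then, under $\bar\Pi_n$, $v=b_nJ^{1/2}(\theta-\hat\theta_n)$ has limiting density proportional to $k_m\{(\|v\|^2+W_n^2)^{1/2}\}$.
\item[(c)] If $m\to\infty$ and $\log m=o(b_n^2)$ then, under $\bar\Pi_n$,
\[
v=\frac{b_nJ^{1/2}(\theta-\hat\theta_n)}{\sqrt{2\log m}}\quad\text{has limiting density}\quad\frac{d+1}{\omega_d}(1-\|v\|)_+ .
\]
If (G3) also holds, the total variation error is $O_P(\eta_n)$, where
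\[
\eta_n=R^{-2}\log R+(R/b_n)^\beta.
\]
\item[(d)] Whenever $\bar\Pi_n$ is consistent, its total variation distance from the set of all normal laws is bounded away from zero in probability.
\end{itemize}
If $m\to\infty$, parts (a), (c) and (d) also hold for $\Pi_n$.
\end{theorem}

In part (c) the true parameter corresponds to $v=O_P(1/R)$. Hence an equal-tailed credible interval for a coordinate of $\theta$, of any fixed level, has coverage tending to one. Its length exceeds the efficient length by a factor of order $(\log m)^{1/2}$.

This can be corrected from the posterior sample alone. Define the universal constant
\[
\sigma_m^2=\frac{\int_{\RR^d}v_1^2\,k_m(\|v\|)\,dv}{\int_{\RR^d}k_m(\|v\|)\,dv},
\]
which depends only on $m$, $r$ and $d$.

\begin{theorem}\label{thm:cal}
Assume (B1), (B2), (G1)--(G3) and $\log m=o(b_n^{2\beta/(1+\beta)})$. Let $\mu_n$ and $V_n$ be the mean and covariance matrix of $\bar\Pi_n$. Then $b_n(\mu_n-\hat\theta_n)\to0$ in probability. If moreover $m\to\infty$ or $r=d$, then
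\[
\left\|N(\mu_n,V_n/\sigma_m^2)-N(\hat\theta_n,b_n^{-2}J^{-1})\right\|_{TV}\to0\quad\text{in probability},
\]
and $\sigma_m^2(\mu_n-\theta_o)^TV_n^{-1}(\mu_n-\theta_o)\to\chi^2_d$ in law. If $m\to\infty$, these statements also hold for the moments of $\Pi_n$, and
\begin{equation}\label{eq:sigma}
\sigma_m^2\sim\frac{2(d+1)\log m}{(d+2)(d+3)}.
\end{equation}
\end{theorem}

Thus the ellipsoids of $N(\mu_n,V_n/\sigma_m^2)$ have asymptotically exact coverage. For regular averages the growth condition is $\log m=o(\sqrt n)$, and Section \ref{sec:normal} shows that it cannot be weakened. When quantiles are included, it suffices that $\log m=O(n^a)$ for some $a<1/3$.

\section{Illustrative Examples and Applications}

\subsection{Normal distribution}\label{sec:normal}
Take $N(\theta,1)$ data, a $N(0,1)$ prior and the sample mean as summary, as in the first example of \citet{chaudhuri18}. Then $\hat\theta_n=\bar X_o$ and
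\[
E[L_n(\theta)\mid X_o]=k_m(\sqrt n|\theta-\bar X_o|).
\]

When $m=2$, we have $L=2\{w(1-w)\}^{1/2}$ at $s=\bar Z+(w-1/2)(Z_1-Z_2)$. Changing variables from $s$ to $w$ gives
\[
\sigma_2^2=\frac12+\frac1{16}\,\frac{E|Z_1-Z_2|^3}{E|Z_1-Z_2|}=\frac34,
\]
so the posterior is too narrow. When $m\to\infty$ and $\log m=o(n)$, it is too wide: it is asymptotically triangular on $\bar X_o\pm(2\log m/n)^{1/2}$.

In the latter case put $h=R/\sqrt n$. By \eqref{eq:km} in the Appendix, $k_m(R|v|)\to(1-|v|)_+$ with a Gaussian dominating function. Since $\pi''$ is bounded, a Taylor expansion gives
\[
\mu_n-\bar X_o=h\,\frac{\int v\,k_m(R|v|)\pi(\bar X_o+hv)\,dv}{\int k_m(R|v|)\pi(\bar X_o+hv)\,dv}=-\{\theta_o+o_P(1)\}\frac{\log m}{3n}.
\]
For $\theta_o\ne0$, therefore, $\sqrt n(\mu_n-\bar X_o)\to0$ in probability only if $\log m=o(\sqrt n)$.

\subsection{Exponentially many replicates}
Beyond the consistency threshold the posterior still has a limit. Let
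\[
I_\theta(x)=\sup_\lambda\{\lambda^Tx-\log E_\theta\exp(\lambda^T\psi_\theta)\}.
\]

\begin{proposition}\label{prop:exp}
Assume (B1). Let the summary be regular and consist of averages, with $\Sigma(\theta)$ positive definite for all $\theta$. Suppose $n^{-1}\log m\to c\in(0,\infty)$, and put $K_\theta=\{x:I_\theta(x)\le c\}$. Then, under both posteriors, $\theta$ has limiting density proportional to
\[
\pi(\theta)\,T_{K_\theta}\{\fg(\theta_o)-\fg(\theta)\}.
\]
\end{proposition}

In the normal example this is $\pi(\theta)\{1-|\theta-\theta_o|/\sqrt{2c}\}_+$.

\subsection{Heavier tails}\label{sec:heavy}
Higher raw moments often violate condition (i) of Section \ref{sec:choice}. The cone survives if $m$ grows at a suitable polynomial rate.

\begin{proposition}\label{prop:mom}
Assume (B1). Let the summary consist of averages, with $\Sigma(\theta)$ continuous and positive definite at $\theta_o$, and $\sup_\theta E_\theta\|\psi_\theta\|^p<\infty$ for some $p>\max(2,d)$. If $m\to\infty$ and $m\le n^a$ for some $a<p/2-1$, then both posteriors have the limiting density in Theorem \ref{thm:main}(c).
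\end{proposition}

With infinite variance the answer changes. Let the data be $\theta$ plus symmetric $\alpha$-stable noise, $1<\alpha<2$, and let the prior be positive and continuous at $\theta_o$. Use the sample mean, with $b_n=n^{1-1/\alpha}$. The error is then exactly stable, and $P(\xi>x)\sim c_\alpha x^{-\alpha}$.

If $m\to\infty$ and $m=o(n^{\alpha-1})$, Theorem \ref{thm:gen}(b) applies with $p=\alpha$, $a_n=(c_\alpha m)^{1/\alpha}$ and $K=[-M',M]$. Here $M$ and $M'$ are independent, with distribution function $\exp(-x^{-\alpha})$. The limiting density is proportional to $E(1-|t|/M)_+$. If instead $m\ge cn^{\alpha-1}$ along a subsequence, the hull contains $[-b_n,b_n]$ with probability bounded away from zero, and part (c) applies. Together with part (a), this shows that $\bar\Pi_n$ is consistent if and only if $m=o(n^{\alpha-1})$.

\subsection{Entropy adjustment}
\citet{chaudhuri20} multiply the likelihood by the exponential of an estimated entropy. A factor of this kind does not remove the cone, provided it stabilises.

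\begin{proposition}\label{prop:ent}
Let $H_n(\theta)\ge0$ be a function of the replicates at $\theta$. Suppose $\sup_{n,\theta}EH_n(\theta)^2<\infty$, and $H_n(\theta_n)\to1$ in probability whenever $\theta_n\to\theta_o$. Then the limiting density in Theorem \ref{thm:main}(c) is unchanged, for both posteriors, when $L_n$ is replaced by $H_nL_n$.
\end{proposition}

For the normal-theory entropy estimate we may take $H_n=(\det\hat\Sigma/\det\Sigma)^{1/2}$, where $\hat\Sigma$ is the sample covariance of the simulated summaries. The conditions then hold if $E\|\xi^{(n)}(\theta)\|^{2r+1}$ is uniformly bounded, by the law of large numbers and the inequality $\det\hat\Sigma\le(\operatorname{tr}\hat\Sigma)^r$.

\section{Discussion}

Although the method has no explicit tolerance, the number of replicates acts as one. For large $m$ the posterior behaves like an ABC posterior with a conical kernel, an automatically chosen Mahalanobis distance, and bandwidth $(2\log m)^{1/2}/b_n$. This parallels rejection ABC with a large tolerance, where the kernel determines the shape and the posterior mean can remain efficient \citep{frazier18,li18a,li18b}. The very slow growth of the bandwidth agrees with the insensitivity to $m$ reported by \citet{chaudhuri18}, and also with the flattening reported by \citet{chaudhuri20}.

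Some questions remain. We have kept $r$ and $d$ fixed, and have verified the assumptions only for independent data. We have not checked the conditions of Proposition \ref{prop:ent} for nearest-neighbour entropy estimates. Finally, the bound $\eta_n$ decreases only logarithmically in $m$. In practice $\sigma_m^2$ should therefore be computed by simulation from its definition, and not from \eqref{eq:sigma}.

\section*{Appendix}

Constants $C$ and $c$ may change from line to line. When the errors have a normal limit, we replace $g$ by $\Sigma^{-1/2}g$ and so take $\Sigma=I_r$, except in the proof of Lemma \ref{lem:reg}.

Let $h_K(u)=\max_{x\in K}u^Tx$ be the support function of $K$. For $\tau\le1/2$, let $\mathcal N_\tau$ be a $\tau$-net of the unit sphere with at most $(3/\tau)^r$ points. The function $h_K$ is Lipschitz with constant $M=\max_{x\in K}\|x\|$, and $M\le\max_{\mathcal N_\tau}h_K+\tau M$. Hence
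\begin{equation}\label{eq:net}
h_K\le A\text{ on }\mathcal N_\tau\quad\Longrightarrow\quad h_K\text{ is $2A$-Lipschitz}.
\end{equation}
In particular, random convex sets converge in probability to a fixed compact convex set as soon as their support functions do so at each $u$.

\bigskip
\noindent{\it Proof of Lemma \ref{lem:tent}.} We may assume $\bar x=0$. Put $\gamma=\gamma_K(s)$. If $\gamma>1$, both $L$ and $T_K$ vanish. Otherwise $s=\gamma\sum_i\alpha_ix_i$ for some $\alpha\in\Delta_{m-1}$. The weights $w_i=(1-\gamma)/m+\gamma\alpha_i$ are feasible, so $L\ge1-\gamma$.

For the upper bound, a supporting hyperplane gives $\lambda$ with $\lambda^Tx\le1$ on $K$ and $\lambda^Ts=\gamma$. Since $K\supset B(0,\rho)$, we have $\|\lambda\|\le1/\rho$. The numbers $u_i=\lambda^Tx_i$ satisfy $u_i\le1$, $|u_i|\le\|x_i\|/\rho$ and $\sum_iu_i=0$. Let $G$ be the geometric mean of the positive numbers $c_i=1-(1-\epsilon)u_i$, so that $G\le1$. For the optimal $w$, the arithmetic-geometric mean inequality gives
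\[
LG\le\sum_iw_ic_i=1-(1-\epsilon)\gamma\le1-\gamma+\epsilon.
\]

Let $\varphi(y)=-\log(1-y)-y$. Since $\sum_iu_i=0$,
\[
-\log G=m^{-1}\sum_i\varphi\{(1-\epsilon)u_i\}.
\]
For $u\le0$ we have $\varphi\{(1-\epsilon)u\}\le\min(|u|,u^2)$. For $0\le u\le1$,
\[
\varphi\{(1-\epsilon)u\}\le u^2\sum_{k\ge2}\frac{(1-\epsilon)^k}{k}\le u^2\log(1/\epsilon).
\]
Thus $1-G\le-\log G\le S_\rho\log(1/\epsilon)$. The claim follows from $L\le LG+(1-G)$. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma \ref{lem:hull}.} (a) Fix a unit vector $u$ and $y>0$. Since $m=e^{R^2/2}$, (G2) gives
\begin{equation}\label{eq:md}
mP\{u^T\xi(\theta_n)>yR\}=m^{1-y^2+o(1)}.
\end{equation}
This tends to $0$ for $y>1$, and to $\infty$ for $y<1$. Hence $h_{K_n(\theta_n)}(u)/R\to1$ in probability, and \eqref{eq:net} gives the first claim. Next, let $c$ be the constant in (G1). For $c^{-1/2}\le x\le b_n/R$,
\[
mP\{\|\xi(\theta)\|\ge Rx\}\le Ce^{R^2/2-cR^2x^2}\le Ce^{-cR^2x^2/2}\le C_p(Rx)^{-p}.
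\]
This proves the second claim.

(b) Suppose $R\ge c_1b_n$. Take $\delta$ from (G2) with $\epsilon=1/2$, and take $A\ge1$ with $cA^2\ge2$. Put $x=b_n\min(\delta,1/A,c_1/2)$. For large $n$, all $\|\theta-\theta_o\|\le\delta$ and all unit $u$,
\[
P\{u^T\xi(\theta)>x,\ \|\xi(\theta)\|\le Ax\}\ge e^{-x^2}-Ce^{-2x^2}\ge\tfrac12m^{-1/2}.
\]
So, with probability at least $1-(6A)^r\exp(-\sqrt m/2)$, for each $u\in\mathcal N_{1/(2A)}$ some replicate satisfies both inequalities. On that event $h_{K_n(\theta)}\ge x/2$ on the whole sphere, that is, $K_n(\theta)\supset B(0,x/2)$. \hfill$\square$

\bigskip
\noindent{\it Proof of Lemma \ref{lem:reg}.} Let $Y=n^{-1/2}\sum_j\psi_\theta(U_j)$. We use Cram\'er's moderate deviation theorem in the following uniform form \citep[Chapter 3]{saulis91}. Let $e_j$ be i.i.d.\ with mean zero, variance one and $E\exp(\lambda|e_j|)\le C_0$. Then
\[
\left|\log\frac{P(n^{-1/2}\sum_je_j>x)}{1-\Phi(x)}\right|\le\frac{C(1+x^3)}{\sqrt n}\qquad(n\ge n_0,\ 0\le x\le\delta\sqrt n),
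\]
where $C$, $\delta$ and $n_0$ depend only on $\lambda$ and $C_0$. With (iii), this gives
\begin{equation}\label{eq:cramer}
\log P(u^T\Sigma^{-1/2}Y>x)=-x^2/2+O\big(\log x+x^2\|\theta-\theta_o\|+x^3/\sqrt n\big),
\end{equation}
uniformly for unit $u$, $\theta$ near $\theta_o$ and $2\le x\le\delta\sqrt n$. Lyapunov's theorem gives $Y\to N(0,\Sigma)$ along any $\theta_n\to\theta_o$. Bernstein's inequality gives the tail bound in (G1) for the averages. If there are no quantiles, then $\xi=Y$ and the proof is complete.

Now consider a quantile coordinate $Q=\sqrt n(\hat q-q)$ of level $\nu$. We have
\begin{equation}\label{eq:dual}
Q\le y\iff F_n(q+y/\sqrt n)\ge\nu .
\end{equation}
By (ii) and Hoeffding's inequality, $P(|Q|>x)\le2e^{-cx^2}$ for $x\le\sqrt n$ and all $\theta$. Put $\nu_*=\min(\nu,1-\nu)$. If $|\hat q-q|>y$, at least $n\nu_*$ observations satisfy $|U_j-q|>y$. For $\theta$ near $\theta_o$ and $y$ above a fixed constant, this has probability at most $2^n(C/y)^{n\nu_*}\le y^{-n\nu_*/2}$. The two bounds show that $EQ^2$ is bounded for large $n$.

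We next prove a form of the representation of \citet{bahadur66}. Let $Y_Q$ be the coordinate of $Y$ corresponding to $Q$. Fix $\beta<1/2$. For $1\le x\le\delta\sqrt n$, put $h=x/\sqrt n$ and $\tau=xh^\beta$. By Hoeffding's inequality there is a constant $A$ with $P(|Y_Q|>Ax)\le2e^{-x^2}$. For $|y|\le(A+2)x$,
\[
\frac{\sqrt n\{F_n(q+y/\sqrt n)-\nu\}}{f_\theta(q)}=y-Y_Q+V(y)+O(xh),
\]
where
\[
V(y)=\sqrt n\{(F_n-F_\theta)(q+y/\sqrt n)-(F_n-F_\theta)(q)\}/f_\theta(q).
\]
This is a centred sum with variance $O(h)$ and terms bounded by $O(n^{-1/2})$. Bernstein's inequality gives
\[
P\{|V(y)|\ge\tau/2\}\le2\exp(-cx^2h^{2\beta-1}).
\]
There are $O(h^{-\beta})$ multiples of $\tau$ in the range of $y$. If $\delta$ is small, the union of these events over the multiples has probability at most $e^{-x^2}$, and the $O(xh)$ term is smaller than $\tau/2$. Outside the exceptional events, apply \eqref{eq:dual} at a multiple in $[Y_Q+\tau,Y_Q+2\tau]$ and at one in $[Y_Q-2\tau,Y_Q-\tau]$. This gives $|Q-Y_Q|\le2\tau$. Therefore, for $\theta$ near $\theta_o$,
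\begin{equation}\label{eq:bahadur}
P\{\|\xi-Y\|>Cx(x/\sqrt n)^\beta\}\le Ce^{-x^2}\qquad(1\le x\le\delta\sqrt n).
\end{equation}

Integrate \eqref{eq:bahadur}, and use the Cauchy-Schwarz inequality and the bounded second moments beyond $x=\delta\sqrt n$. The result is $E\|\xi-Y\|=O(n^{-\beta/2})$, which gives the normal limit and the bound on $E\xi$.

Finally, by \eqref{eq:bahadur}, $P(u^T\Sigma^{-1/2}\xi>x)$ lies between the two numbers
\[
P\{u^T\Sigma^{-1/2}Y>x(1\pm Ch^\beta)\}\mp Ce^{-x^2}.
\]
For $x_0$ large and $\delta$ small, \eqref{eq:cramer} shows that both probabilities here exceed $e^{-3x^2/4}\ge2Ce^{-x^2}$. Taking logarithms and using \eqref{eq:cramer} again gives the bound on $\Psi_n$ in (G3). That bound implies (G2). \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:gen}.} We begin with a reduction common to (a) and (b). Put $\epsilon_n=a_n/b_n$, $\theta_n(t)=\theta_o+\epsilon_nt$, and
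\begin{align*}
s_n(t,z)&=z-b_n\{\fg(\theta_n(t))-\fg(\theta_o)\},\\
\ell_n(t,z)&=L\big(s_n(t,z);\xi_1(\theta_n(t)),\ldots,\xi_m(\theta_n(t))\big)\,\pi(\theta_n(t))/\pi(\theta_o),
\end{align*}
with $\ell_n=0$ if $\theta_n(t)\notin\Theta$. Let $\bar\ell_n(t,z)=E\ell_n(t,z)$. The densities of $t$ under $\Pi_n$ and $\bar\Pi_n$ are proportional to $\ell_n(t,\xi_o)$ and $\bar\ell_n(t,\xi_o)$.

By (B2), $\xi_o$ is bounded in probability, and it is independent of the replicates. It is therefore enough to prove our estimates uniformly over $\|z\|\le M$ for each $M$, or equivalently along bounded deterministic sequences $z_n$. We may work with unnormalised densities, because
\[
\int\left|\frac{\ell}{\int\ell}-\frac{f}{\int f}\right|\le\frac{2\int|\ell-f|}{\int f}.
\]

By (B1) there is $c_0\in(0,1]$ with $\|\fg(\theta)-\fg(\theta_o)\|\ge c_0\min(\|\theta-\theta_o\|,1)$ on $\Theta$. Let $t_0\ge2\max(M,x_0)/c_0$. For large $n$ and $\|t\|>t_0$,
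\[
\|s_n(t,z)\|\ge\tfrac12c_0a_n\min(\|t\|,1/\epsilon_n).
\]
The likelihood vanishes unless some $\|\xi_i\|\ge\|s_n\|$. So (B3) gives
\begin{equation}\label{eq:pos}
P\{\ell_n(t,z)>0\}\le CC_*\min(\|t\|,1/\epsilon_n)^{-p}.
\end{equation}
Split the range of integration at $\|t\|=\delta/\epsilon_n$, where $\delta\le1$ and $\pi$ is bounded on $B(\theta_o,\delta)$. We obtain
\begin{equation}\label{eq:tail}
\int_{\|t\|>t_0}\|t\|^k\,\bar\ell_n(t,z)\,dt\le CC_*\big(t_0^{d+k-p}+\epsilon_n^{p-d-k}\big).
\end{equation}
This holds for $k=0$. It also holds for $k=2$ if $p>d+2$ and the prior has a second moment. On $\|t\|\le t_0$ the functions $\ell_n$ are uniformly bounded for large $n$. It remains to find their pointwise limits.

(a) The function $L$ is upper semicontinuous, by compactness of the simplex. It is continuous wherever the $x_i$ affinely span $\RR^r$. This is clear if $L=0$. If $L>0$, the optimal weights are positive and the matrix with columns $(1,x_i^T)^T$ has full row rank. A small change in $(s,x_1,\ldots,x_m)$ can then be met by a small change in the weights, which gives lower semicontinuity.

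Since $m\ge r+1$, the $\zeta_i$ affinely span $\RR^r$ almost surely. Hence $\kappa$ is continuous. Along any subsequence with $z_n\to z$, we have $s_n(t,z_n)\to z-Dt$, and so $\bar\ell_n(t,z_n)\to\kappa(z-Dt)$. Passing to the limit in (B3) gives $\kappa(s)\le C\|s\|^{-p}$. With \eqref{eq:tail}, it follows that both $\bar\ell_n(t,z_n)$ and $\kappa(z_n-Dt)$ converge in $L^1(dt)$ to $\kappa(z-Dt)$. This limit is positive, by Lemma \ref{lem:tent}, because each point is interior to the hull of the $\zeta_i$ with positive probability. This proves (a).

(b) Fix $t$, and apply Lemma \ref{lem:tent} to $x_i=\xi_i(\theta_n(t))/a_n$. By (B2), $m^{-1}\sum_i\|x_i\|\to0$ in probability. So $\bar x\to0$, and the centred hull converges in law to $K$. The radius $\rho$ of the largest ball about the origin inside the centred hull converges in law to a positive variable. Hence $S_\rho\to0$ in probability.

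Also $s_n(t,z_n)/a_n\to-Dt$, and $T_K(x)$ is jointly continuous in $(K,x)$ when the origin is interior to $K$. Since $\epsilon$ in Lemma \ref{lem:tent} is arbitrary, $\ell_n(t,z_n)\to T_K(-Dt)$ in law. Therefore
\[
\bar\ell_n(t,z_n)\to f(t):=E\,T_K(-Dt).
\]
By \eqref{eq:tail} and Fatou's lemma, $f$ is integrable and the convergence holds in $L^1$. If $K$ is non-random, then $E|\ell_n(t,z_n)-f(t)|\to0$ for each $t$. The same argument then gives $E\int|\ell_n-f|\,dt\to0$, which covers $\Pi_n$.

The function $f$ is continuous, attains its maximum $f(0)=1$ at the origin, and is convex along every ray from the origin. A normal density is strictly concave near its mode. So the limit is not normal.

(c) Let $q>0$ be the upper limit, and pass to a subsequence that attains it. Choose a ball $\mathcal U\subset B(\theta_o,c)$ centred at $\theta_o$, on which $\pi>0$, (B2) holds and $\|\fg(\theta)-\fg(\theta_o)\|\le c/10$. Let $\bar\xi(\theta)$ be the mean of the simulated errors. Suppose that $\theta\in\mathcal U$ and
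\[
\|\xi_o\|\le cb_n/10,\qquad\|\bar\xi(\theta)\|\le cb_n/5,\qquad K_n(\theta)\supset B(0,cb_n).
\]
Then the lower bound of Lemma \ref{lem:tent} gives $L_n(\theta)\ge1-(2/5)/(4/5)=1/2$. The first two events have probability tending to one, uniformly on $\mathcal U$.

The normalising constants of the posteriors are at most one. So, with probability tending to one, $\bar\Pi_n$ has density at least $q\pi/4$ on $\mathcal U$, and it is inconsistent. If $q=1$, Fubini's theorem shows that the prior mass of $\{\theta\in\mathcal U:L_n(\theta)<1/2\}$ tends to zero in probability. Then $\Pi_n$ is inconsistent too. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:main}.} We prove (b) and (c) first. With $\Sigma=I_r$, orthogonal projection onto the range of $D$ gives
\begin{equation}\label{eq:pyth}
\|\xi_o-b_nD(\theta-\theta_o)\|^2=\|b_nJ^{1/2}(\theta-\hat\theta_n)\|^2+W_n^2 .
\end{equation}

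(b) For fixed $m$, (G1) implies (B3) with $a_n=1$ and any $p$. Apply Theorem \ref{thm:gen}(a) with $\kappa(s)=k_m(\|s\|)$, and use \eqref{eq:pyth}.

(c) By Lemma \ref{lem:hull}(a), Theorem \ref{thm:gen}(b) applies with $a_n=R$ and $K=B(0,1)$. The limit is proportional to $(1-\|J^{1/2}t\|)_+$. Centring at $\hat\theta_n$ translates $t$ by $O_P(1/R)$, which does not affect the limit. Finally, $\int(1-\|v\|)_+dv=\omega_d/(d+1)$.

Now assume (G3). For $\|z\|\le M$, put
\[
v=J^{1/2}(t-J^{-1}D^Tz/R),\qquad f_n(t)=(1-\|v\|)_+.
\]
We show that, uniformly in such $z$,
\begin{equation}\label{eq:rate}
E\int(1+\|t\|^2)\,|\ell_n(t,z)-f_n(t)|\,dt=O(\eta_n).
\end{equation}
By the inequalities of Markov and Jensen, this gives the stated rate for both posteriors.

Fix $t_0$ so large that \eqref{eq:tail} applies and $f_n=0$ for $\|t\|>t_0$. By \eqref{eq:tail} with $p=d+3$ and $C_*=O(R^{-2})$, that region contributes $O(R^{-2})$. The estimates below are uniform over $\|t\|\le t_0$, with $\theta=\theta_n(t)$.

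By (G3), $\Psi_n(\theta,x)\le C_1R^2\eta_n$ for $R/2\le x\le2R$. Let $A=2(C_1+2r+2)$, and take $n$ so large that $A\eta_n\le1/2$. Since $R^2\eta_n\ge\log R$, for every unit $u$ we have
\begin{align*}
mP\{u^T\xi>(1+A\eta_n)R\}&\le\exp\{-(A-C_1)R^2\eta_n\}\le R^{-2r-2},\\
mP\{u^T\xi>(1-A\eta_n)R\}&\ge\exp\{(A/2-C_1)R^2\eta_n\}\ge R^{2r+2}.
\end{align*}
Hence $|h_{K_n(\theta)}(u)-R|\le A\eta_nR$, except with probability at most $2R^{-2r-2}$. Take a union bound over $\mathcal N_\tau$ with $\tau=R^{-2}$, and use \eqref{eq:net}. Outside an event of probability $O(R^{-2})$,
\[
\sup_{\|u\|=1}|h_{K_n(\theta)}(u)-R|\le(A+3)\eta_nR .
\]
By the second moment bound, we may also assume $\|\bar\xi\|\le R/4$, at a further cost of $O(R^{-2})$ in probability.

On the remaining event, $K'=K_n(\theta)-\bar\xi$ lies between the balls about the origin of radii $(1\pm\eta')R$, where
\[
\eta'=(A+3)\eta_n+\|\bar\xi\|/R ,
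\]
and $\eta'\le1/2$ for large $n$. It follows that $|T_{K'}(s-\bar\xi)-(1-\|s\|/R)_+|\le2\eta'$ for all $s$. Moreover $E\|\bar\xi\|\le C(b_n^{-\beta}+m^{-1/2})$, so $E\eta'=O(\eta_n)$. Now apply Lemma \ref{lem:tent} with $\rho=R/2$ and $\epsilon=R^{-2}$. Since $ES_\rho=O(R^{-2})$, we get
\[
\sup_sE\left|L(s;\xi_1,\ldots,\xi_m)-(1-\|s\|/R)_+\right|=O(\eta_n).
\]

By (G3), $s_n(t,z)/R=z/R-Dt+O(R/b_n)$ and $\pi(\theta)/\pi(\theta_o)=1+O(R/b_n)$. As in \eqref{eq:pyth}, $\|z/R-Dt\|^2=\|v\|^2+\alpha^2$, where $0\le\alpha\le M/R$. Finally,
\[
0\le(\|v\|^2+\alpha^2)^{1/2}-\|v\|\le\min(\alpha,\alpha^2/\|v\|).
\]
The integral of the right side over $\|v\|\le1$ is $O(R^{-2}\log R)$ for every $d\ge1$. This proves \eqref{eq:rate}.

(a) Suppose $\log m=o(b_n^2)$. Every subsequence has a further subsequence along which $m$ is constant or tends to infinity. Along it, (b) or (c) applies. The limit in (c) is a fixed density. The limits in (b) form an $L^1$-continuous family of densities indexed by $W_n=O_P(1)$, since $k_m$ is positive and continuous and
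\begin{equation}\label{eq:kup}
k_m(y)\le m\{1-\Phi(y)\}.
\end{equation}
Here \eqref{eq:kup} holds because $L(s;Z_1,\ldots,Z_m)=0$ unless some $Z_i$ has component at least $\|s\|$ in the direction of $s$. In both cases the limit laws are tight and give uniformly small mass to small balls. As $b_n(\hat\theta_n-\theta_o)=O_P(1)$, the two-sided rate follows, and with it consistency.

If $\log m\ne o(b_n^2)$, then $R/b_n$ is bounded away from zero along a subsequence. Lemma \ref{lem:hull}(b) and Theorem \ref{thm:gen}(c) show that both posteriors are inconsistent.

(d) The set of normal laws, including degenerate ones, is affine invariant and closed in total variation. We again pass to subsequences. If $m\to\infty$, the cone is at a positive distance from this set, and we are done. If $m$ is fixed, the distance of the limit in (b) from this set is a continuous function of $W_n$. So it suffices to show that $k_m\{(\|v\|^2+w^2)^{1/2}\}$ is not proportional to a normal density for any $w\ge0$.

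Suppose it is. By radial symmetry, $k_m(y)=Ae^{-ay^2}$ for all $y\ge w$, with $A>0$. By \eqref{eq:kup}, $k_m(y)=o(e^{-y^2/2})$, so $a>1/2$. Choose $a'<a$ and $0<\epsilon<1/4$ with $a'(1-4\epsilon)^2>1/2$. Then
\[
\mathcal I=E\int_{\RR^r}e^{a'\|s\|^2}L(s;Z_1,\ldots,Z_m)\,ds=\int_{\RR^r}e^{a'\|s\|^2}k_m(\|s\|)\,ds<\infty .
\]

Let $H$ be the hull of the $Z_i$, and consider the event $\|Z_1\|\ge1\ge\max_{i\ge2}\|Z_i\|$. Every point $s$ of the set $(1-2\epsilon)Z_1+\epsilon\bar Z+\epsilon H$ has feasible weights that are all at least $\epsilon/m$, so $L\ge\epsilon$ there. On our event such a point also satisfies $\|s\|\ge(1-4\epsilon)\|Z_1\|$. The set has volume
\[
\epsilon^r\vol(H)\ge\epsilon^r|\det(Z_2-Z_1,\ldots,Z_{r+1}-Z_1)|/r!.
\]
Now consider the function
\[
z\mapsto E\big[|\det(Z_2-z,\ldots,Z_{r+1}-z)|\,\mathbf 1\{\max\nolimits_{i\ge2}\|Z_i\|\le1\}\big].
\]
It is convex, because the determinant is affine in $z$, and it is even by symmetry. It is therefore bounded below by its value at $0$, which is positive. Conditioning on $Z_1$ gives
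\[
\mathcal I\ge cE\big[\exp\{a'(1-4\epsilon)^2\|Z_1\|^2\}\mathbf 1\{\|Z_1\|\ge1\}\big]=\infty,
\]
a contradiction. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:cal}.} By passing to subsequences, we may assume that $m$ is fixed or tends to infinity.

Let $m$ be fixed. Use \eqref{eq:tail} with $k=2$ and $p=d+3$ in the proof of Theorem \ref{thm:gen}(a). The convergence in Theorem \ref{thm:main}(b) then extends to the first two moments. The limiting density is symmetric, so $b_n(\mu_n-\hat\theta_n)\to0$ in probability. If $r=d$, then $W_n=0$ and the limit has covariance $\sigma_m^2I_d$. Thus
\begin{equation}\label{eq:V}
b_n^2V_n/\sigma_m^2\to J^{-1}\quad\text{in probability}.
\end{equation}

Let $m\to\infty$. By \eqref{eq:rate}, under either posterior the first two moments of $v$ differ from those of the cone by $O_P(\eta_n)$. The cone has mean zero, so
\[
b_n(\mu_n-\hat\theta_n)=O_P(R\eta_n)=O_P\big(R^{-1}\log R+R^{1+\beta}b_n^{-\beta}\big)=o_P(1).
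\]
The cone has covariance $c_dI_d$, where
\[
c_d=\frac{\int_0^1y^{d+1}(1-y)\,dy}{d\int_0^1y^{d-1}(1-y)\,dy}=\frac{d+1}{(d+2)(d+3)}.
\]
Hence $b_n^2V_n/R^2\to c_dJ^{-1}$ in probability. Lemmas \ref{lem:tent} and \ref{lem:hull}(a), applied to exactly normal errors, and the bound \eqref{eq:kup} give
\begin{equation}\label{eq:km}
k_m(Ry)\to(1-y)_+,\qquad k_m(Ry)\le\min\{1,e^{-(y^2-1)/2}\}\qquad(y\ge0).
\end{equation}
By dominated convergence, $\sigma_m^2/R^2\to c_d$. This proves \eqref{eq:sigma}, and also \eqref{eq:V} in the present case.

The total variation statement follows from \eqref{eq:V} and $b_n(\mu_n-\hat\theta_n)\to0$. The $\chi^2_d$ limit follows from these two facts and Slutsky's lemma. \hfill$\square$

\bigskip
\noindent{\it Proof of Proposition \ref{prop:exp}.} Fix $\theta$. By Cram\'er's theorem \citep[Corollary 6.1.6]{dembo98}, $\xi(\theta)/\sqrt n$ satisfies the large deviation principle at speed $n$ with the convex rate function $I_\theta$, whose level sets are compact. Since $\Sigma(\theta)$ is positive definite, $I_\theta$ is finite and continuous near $0$, and $I_\theta(0)=0$. So the origin is interior to $K_\theta$.

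Fix a unit vector $u$, and let $h=h_{K_\theta}(u)$. If $y>h$, the infimum of $I_\theta$ over $\{u^Tx\ge y\}$ exceeds $c$. Hence $mP(u^T\xi\ge y\sqrt n)\to0$. If $0<y<h$, take $x\in K_\theta$ with $u^Tx=h$, and $\lambda\in(y/h,1)$. Then $I_\theta(\lambda x)\le\lambda c<c$, so $mP(u^T\xi>y\sqrt n)\to\infty$. By \eqref{eq:net}, $K_n(\theta)/\sqrt n\to K_\theta$ in probability.

Apply Lemma \ref{lem:tent} to $x_i=\xi_i(\theta)/\sqrt n$, as in the proof of Theorem \ref{thm:gen}(b). This gives $L_n(\theta)\to T_{K_\theta}\{\fg(\theta_o)-\fg(\theta)\}$ in probability. By bounded convergence, the expected $L^1(\pi)$ distance between the two sides tends to zero. The limit is at least $1/2$ near $\theta_o$, by Lemma \ref{lem:hull}(b) and the proof of Theorem \ref{thm:gen}(c). It therefore has a positive integral, and the result follows. \hfill$\square$

\bigskip
\noindent{\it Proof of Proposition \ref{prop:mom}.} We check the conditions of Theorem \ref{thm:gen}(b) with $a_n=R$. Assumption (B2) is clear. The Fuk-Nagaev inequality \citep[Corollary 1.8]{nagaev79} gives
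\[
P\{\|\xi(\theta)\|\ge y\}\le Ce^{-cy^2}+Cn^{1-p/2}y^{-p},
\]
uniformly in $\theta$. Taking $y=Rx$ yields (B3).

Let $\theta_n\to\theta_o$, and replace $\psi_{\theta_n}$ by $\psi_{\theta_n}\mathbf 1\{\|\psi_{\theta_n}\|\le n^{1/2-\epsilon}\}$. The probability that this alters any of the $mn$ simulated terms is $O(n^{a+1-p/2+p\epsilon})$, which tends to zero for small $\epsilon$. For small $\epsilon$, the mean and covariance of $\xi$ change by $o(1)$. Since $Rn^{-\epsilon}\to0$, a Taylor expansion shows that the truncated error satisfies
\[
R^{-2}\log E\exp(\lambda Ru^T\xi)\to\lambda^2/2\qquad(\lambda\in\RR,\ \|u\|=1).
\]
The G\"artner-Ellis theorem \citep[Theorem 2.3.6]{dembo98} now gives \eqref{eq:md} for the truncated error. Hence $K_n(\theta_n)/R\to B(0,1)$ in probability. We conclude as in the first paragraph of the proof of Theorem \ref{thm:main}(c). \hfill$\square$

\bigskip
\noindent{\it Proof of Proposition \ref{prop:ent}.} By uniform integrability, $E|H_n(\theta_n(t))-1|\to0$ for each $t$, and these expectations are uniformly bounded. So the limit on $\|t\|\le t_0$ in the proof of Theorem \ref{thm:gen}(b) is unchanged. By \eqref{eq:pos} and the Cauchy-Schwarz inequality, the tail bound \eqref{eq:tail} holds for the modified likelihood with $p/2$ in place of $p$ and $C_*^{1/2}$ in place of $C_*$. Lemma \ref{lem:hull}(a) allows $p>2d$, which completes the proof. \hfill$\square$

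\end{document}
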